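# A Quadratic Gap between Effective Assessment and Effective Discovery

Claude

*Autonomous unpublished manuscript*

Gold [7] and Putnam [12] introduced methods that may retract their conjectures on the way to the truth. Kelly [10] showed that the number of retractions needed to *assess* a given hypothesis is measured exactly by the difference hierarchy. He also observed that the complexity of the individual hypotheses does not bound the number needed to *discover* an adequate one. He treated ideal discovery by means of feathers, and left open the characterization of effective discovery with bounded mind-changes.

A natural remedy is to assess compound hypotheses as well. Suppose that a question has exactly one correct answer, and that we can decide each claim of the form "the correct answer passes such-and-such a test" with $n$ mind-changes, counting the first conjecture as one. How many mind-changes does it take to find the answer?

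I will show that this depends on how the tests are presented. The table gives the worst-case cost. Here $W$ is an extremal function for maximum cuts, defined in Section 3.

| Tests | Assessor | Cost of discovery |
|---|---|---|
| All sets of answers | Ideal, or one machine with the set as an oracle | $W(n)=2n-\sqrt n+O(n^{1/4})$ |
| Primitive recursive tests that may consult the data | One machine, given the code of the test | $W(1)+\dots+W(n)=n^2-\tfrac23n^{3/2}+O(n^{5/4})$ |
| All programs that may consult the data | One machine, correct whenever the program is total on the actual data | $n^2/4+O(n)$ |

The upper bounds hold over arbitrary background knowledge, and the discovery method is computable whenever the assessor is. The lower bounds hold with no background knowledge, even against ideal discovery methods.

The second row yields a characterization of the problems that computers can solve with a bounded number of mind-changes, in terms of Kelly's effective difference hierarchy. It also shows exactly how far that characterization can be sharpened: a problem at level $n$ can require about $n^2$ mind-changes. By the third row, the gap remains quadratic when all programs are admitted as tests.

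The closest earlier work is of two kinds. First, the mind-change complexity of ideal discovery has been described by topological ranks, including Hertling's levels [8], [2] and accumulation order [11], and by difference hierarchies of partitions [13]. These descriptions use the entire many-valued question, whereas we are given only the complexity of yes-or-no claims about its answer. Second, Friedberg [5] showed that a program can be more useful than an oracle for the same object, and Hoyrup and Rojas [9] analyze this advantage through bounds on Kolmogorov complexity. Our assessors have a similar advantage, since they can postpone work on a test according to its code. I know of no earlier determination of the three costs above.

## 1. Questions, Methods, and Tests

As in [10], a ***data presentation*** is a sequence $t\in\omega^\omega$, and ***background knowledge*** is a set $K\subseteq\omega^\omega$. The first $s$ entries of $t$ are written $t|s$. A ***question*** is a function $f:K\to\omega$.

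A ***method*** maps finite data sequences to $\omega\cup\{\#\}$, where $\#$ means that no conjecture is offered. Methods start with $\#$ and never return to it. The latter convention costs nothing, since a method can repeat its last conjecture instead. A ***mind-change*** is any change of output, so the first conjecture counts as one.

> $\phi$ ***identifies*** $f$ ***with*** $m$ ***mind-changes*** $\Leftrightarrow$ on each $t\in K$, $\phi(t|s)$ converges to $f(t)$ with at most $m$ mind-changes.

Identification is ***effective*** if $\phi$ is total recursive.

A ***test*** assigns a value $R(t,i)\in\{0,1\}$ to a presentation $t$ and a possible answer $i$. It gives rise to the hypothesis $R(t,f(t))=1$. Let $P_0,P_1,\dots$ list the primitive recursive tests, numbered by their derivations. Let $\Phi_0,\Phi_1,\dots$ be a standard list of the partial recursive tests. In both cases $t$ is an oracle.

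## 2. Paradigms of Assessment

Throughout, $n\ge1$.

> $f$ is $n$-***assessable for sets*** $\Leftrightarrow$ for each $S\in2^\omega$, some method $\psi_S$ identifies $t\mapsto S(f(t))$ with $n$ mind-changes. It is ***effectively*** so if $(S,\sigma)\mapsto\psi_S(\sigma)$ can be chosen to be a total recursive functional.

> $f$ is $n$-***assessable for primitive recursive tests*** $\Leftrightarrow$ there are uniformly total recursive methods $\psi_e$ such that $\psi_e$ identifies $t\mapsto P_e(t,f(t))$ with $n$ mind-changes.

> $f$ is $n$-***assessable for programs*** $\Leftrightarrow$ there are uniformly total recursive methods $\psi_e$ such that, whenever $t\in K$ and $\Phi_e(t,\cdot)$ is total, $\psi_e$ converges on $t$ to $\Phi_e(t,f(t))$ with at most $n$ mind-changes.

By freezing an assessor after its $n$th mind-change, we may assume that it never makes more than $n$, whatever the test and the data.

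Discovery yields assessment at no extra cost. If $f$ is effectively identifiable with $n$ mind-changes, run the test on the current conjecture, and repeat the previous output until the value is available. This witnesses $n$-assessability in all three senses. Our concern is with the converse.

## 3. Words and Demons

A ***word*** is a finite sequence of numbers, called its ***letters***, in which adjacent entries differ. A ***step*** is a pair of adjacent positions. A ***coloring*** is a map $\omega\to\{0,1\}$. It ***cuts*** a step if it gives the two letters different colors. The ***runs*** of a sequence of colors are its maximal constant blocks, so a nonempty colored word has one more run than it has cut steps.

If a method outputs certain values at increasing stages, it makes at least as many mind-changes as that sequence of values has runs. Define

$$W(n)=\text{the greatest length of a word with at most $n$ runs under every coloring,}$$

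$$C(n)=W(1)+\dots+W(n),\qquad Q(n)=\sum_{0\le j\le n/2}(n-2j)=\left\lfloor\frac{(n+1)^2}{4}\right\rfloor .$$

The following estimate comes from extremal graph theory. The upper bound is Edwards' [3], [4], and the use of a greedy union of cliques follows Alon [1].

**Proposition 3.1:** $W(n)=2n-\sqrt n+O(n^{1/4})$. Hence $C(n)=n^2-\frac23n^{3/2}+O(n^{5/4})$.

*Proof:* Regard a word with $M\ge1$ steps as a loopless multigraph with $M$ edges. Merge nonadjacent vertices until there remain $q$ pairwise adjacent vertices. Then $q(q-1)/2\le M$. A random bipartition into parts as equal as possible cuts each edge with probability at least $\frac12+\frac1{2q}$. If no coloring has more than $n$ runs, it follows that
$$2(n-1)\ge M+M/q\ge M+\sqrt{M/2}-\tfrac12 .$$
Thus $M\le2n-\sqrt n+O(1)$.

Conversely, the complete graph on $2q+1$ vertices has a closed Euler tour with $2q(q+1)-q$ edges, and its largest cut has $q(q+1)$ edges. Write $n-1$ greedily as $\sum_jq_j(q_j+1)$ with remainder at most 1. Then $q_1\le\sqrt n$, and the remainder after choosing $q_j$ is less than $2q_j+2$. So $\sum_jq_j\le\sqrt n+O(n^{1/4})$.

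Traverse the corresponding tours in succession, using alphabets that share only their starting letter. The resulting word has at most $n$ runs under every coloring, and at least $2(n-2)-\sum_jq_j$ steps. ■

The first four values of $W$ are $1,2,4,5$, attained by $a$, $ab$, $abca$, $abcad$. Those of $C$ are therefore $1,3,7,12$.

All our examples will be limits of methods whose mind-changes a demon can control.

> A total recursive method $\delta$ is $m$-***steerable*** $\Leftrightarrow$
>
> (i) on every presentation, $\delta$ makes at least one and at most $m$ mind-changes; and
>
> (ii) if $\delta$ makes its $r$th mind-change at $\sigma$, then it makes no further one on $\sigma0^\omega$, but if $r<m$ it makes a further one on $\sigma0^k10^\omega$ for every $k$.

The next proof is the usual demonic argument [10, Section 6].

**Lemma 3.2:** Let $\delta$ be $m$-steerable, and let $f_\delta(t)=\lim_s\delta(t|s)$ for $t\in\omega^\omega$. Then no method, computable or not, identifies $f_\delta$ with fewer than $m$ mind-changes.

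*Proof:* Let $\phi$ converge to $f_\delta$ everywhere. Let $\sigma_1$ be the place of $\delta$'s first mind-change on $0^\omega$. Given $\sigma_r$, we have $f_\delta(\sigma_r0^\omega)=\delta(\sigma_r)$, so there is $k$ with $\phi(\sigma_r0^k)=\delta(\sigma_r)$. If $r<m$, let $\sigma_{r+1}$ be the place of $\delta$'s next mind-change on $\sigma_r0^k10^\omega$. It extends $\sigma_r0^k1$. On $\sigma_m0^\omega$, the method $\phi$ outputs $\delta(\sigma_1),\dots,\delta(\sigma_m)$ in order. ■

## 4. Discovery from the Assessment of Sets

**Theorem 4.1:**

(a) If $f$ is [effectively] $n$-assessable for sets, then $f$ is [effectively] identifiable with $W(n)$ mind-changes.

(b) Some question over $\omega^\omega$ is effectively $n$-assessable for sets, but is not identifiable with fewer than $W(n)$ mind-changes.

*Proof:* (a) Put $w=W(n)$ and $\varepsilon=2^{-(w+1)}$. Let $\mu^*$ be the outer measure on $2^\omega$ induced by fair coin tossing. Our method keeps a set $Z$ with $\mu^*(Z)>1-\varepsilon$, starting with $Z=2^\omega$. At stage $s$ it looks for the least $i<s$, other than its current conjecture, such that
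$$\mu^*\{S\in Z:\psi_S(t|s)=S(i)\}>1-\varepsilon .$$
If there is one, it conjectures $i$ and replaces $Z$ by the displayed set.

Let $t\in K$, and suppose that the method makes $w+1$ conjectures. They form a word, and some coloring of its letters has more than $n$ runs. The sets $S$ that agree with this coloring on those letters have measure at least $\varepsilon$. So one of them belongs to the current $Z$. For this $S$, the method $\psi_S$ makes more than $n$ mind-changes, a contradiction.

Hence the output and $Z$ stabilize. As $s$ increases, the sets
$$\{S\in Z:\forall s'\ge s\ \ \psi_S(t|s')=S(f(t))\}$$
increase to $Z$. Since $\mu^*$ is continuous from below, their outer measure eventually exceeds $1-\varepsilon$. The final output must therefore be $f(t)$, for otherwise the method would move again.

In the effective case, the sets examined by the method are clopen. By compactness we can compute finite descriptions of them, and hence their measures.

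(b) Let $u$ be a word attaining $W(n)$. Let $\delta$ output the first letter of $u$ at stage 1, and advance one letter at each later nonzero datum until $u$ is exhausted. Put $\psi_S(\sigma)=S(\delta(\sigma))$ for nonempty $\sigma$, and apply Lemma 3.2. ■

## 5. Discovery from the Assessment of Primitive Recursive Tests

When tests have code numbers, an assessor can arrange to be committed on only finitely many of them at any time. There are then many answers that those tests fail to distinguish, and the conjecture can move among these answers unnoticed. The selection of such answers resembles the use of states in Friedberg's maximal set construction [6]. For the upper bound, we will use the recursion theorem to make tests that react to the discovery method.

**Theorem 5.1:**

(a) If $f$ is $n$-assessable for primitive recursive tests, then $f$ is effectively identifiable with $C(n)$ mind-changes.

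(b) Some question over $\omega^\omega$ is $n$-assessable for primitive recursive tests, but is not identifiable with fewer than $C(n)$ mind-changes. The same holds for any uniformly total recursive list of tests in place of $(P_e)$.

*Proof:* (a) Put $m=C(n)$. Let $e_i$ be an index, computed from $i$, of the test passed by the answer $i$ alone. Let $\gamma(\sigma)$ be the least $i<|\sigma|$ with $\psi_{e_i}(\sigma)=1$, or $0$ if there is none. On each $t\in K$, $\gamma$ converges to $f(t)$. We will filter its conjectures.

*The tests.* Read each number as a code for an entry "nominate $x$" or "announce $x$". An oracle machine $d$ and a presentation $t$ determine a ***log*** $\{d\}^t(0),\{d\}^t(1),\dots$, which stops at the first undefined value. The ***time*** of an entry is the least number exceeding the time of the previous entry, the number $x$ named in the entry, and the number of steps taken to compute the entry. The list of entries with time at most $i$ is primitive recursive in $d,t,i$.

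Let $a(i)$ be the number of announcements with time at most $i$. Put $p(i)=0$ if nothing has been nominated by time $i$. Otherwise put $p(i)=1-p(x)$, where $x$ is the last number nominated by time $i$. This recursion is legitimate because $x<i$. For binary strings $\alpha$ and $\beta$ with $|\beta|=m+1$, define
$$R_{\alpha,\beta}(t,i)=\begin{cases}\alpha(i)&\text{if }i<|\alpha|,\\ p(i)+\beta(\min(a(i),m))\bmod 2&\text{otherwise.}\end{cases}$$
For every $d$ these are primitive recursive tests, with indices $e(\alpha,\beta)$ computable from $d,\alpha,\beta$.

*The method.* Given $d$ and $t$, the following procedure writes a log. At stage $s\ge1$:

1. Compute $x=\gamma(t|s)$.
2. If $x$ is not the last number nominated, nominate it. Then run $d$ to find the time $M$ of the entry occupying the same position in its log. Otherwise keep the previous $M$.
3. If $x$ is not the last number announced, and $\psi_{e(\alpha,\beta)}(t|s)=R_{\alpha,\beta}(t,x)$ for all $\beta$ and all $\alpha$ with $|\alpha|\le M$, announce $x$.

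The $j$th entry written is a partial recursive function of $d,t,j$. By the recursion theorem, fix $d$ whose log is, for every $t$, the log written by this procedure. The search in step 2 then always ends, because it seeks an entry that has already been written.

On input $\sigma$, our method runs the procedure for $|\sigma|$ computation steps, stopping early if it needs data beyond $\sigma$. It outputs the last number announced, or $\#$ if there is none.

Let $t\in K$. Eventually $x=f(t)$ and $M$ is fixed. The finitely many assessors consulted in step 3 then converge to the required values. So the last announcement is $f(t)$.

*The bound.* Suppose that there are announcements $i_1,\dots,i_{m+1}$. Let $N_r$ be the time of the $r$th announcement, and $M_r$ the time of the last nomination before it. Since successive announcements differ,
$$i_r<M_r<N_r<M_{r+1}$$
wherever these terms are defined. By the definition of $p$,
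$$M_r\le i<N_r\ \Rightarrow\ p(i)\ne p(i_r).\tag{1}$$
If $|\alpha|\le M_r$, the test $R_{\alpha,\beta}$ is checked at the $r$th announcement and at all later ones. Hence
$$R_{\alpha,\beta}(t,i_r),\dots,R_{\alpha,\beta}(t,i_{m+1})\ \text{ has at most $n$ runs.}\tag{2}$$

Divide $i_1,\dots,i_{m+1}$ into consecutive ***epochs***. The first begins at $r_1=1$. Epoch $l+1$ begins at the least $r_{l+1}>r_l$ with $i_{r_{l+1}}\ge M_{r_l}$. Let there be $h$ epochs, and write $x_l=i_{r_l}$. Every letter in epoch $l$ is less than $M_{r_l}$.

Fix $l$ and any $\alpha$ of length $M_{r_l}$. I claim that $\beta$ can be chosen so that the values of $R_{\alpha,\beta}$ at $x_{l+1},\dots,x_h$ alternate, starting with a prescribed value. All these numbers are at least $|\alpha|$. Also $x_j<M_{r_j}\le x_{j+1}$, so
$$a(x_j)\le r_j-1\le a(x_{j+1})\le m .$$
Choose the bits $\beta(a(x_j))$ in order, beginning with $j=l+1$. If $a(x_{j+1})>a(x_j)$, the next bit is still free. Otherwise $a(x_{j+1})=r_j-1$, so $M_{r_j}\le x_{j+1}<N_{r_j}$. Then (1) shows that the values at $x_j$ and $x_{j+1}$ already differ. This proves the claim.

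Thus every coloring of epoch $l$ extends to a test with $h-l$ further runs. By (2), $n-(h-l)\ge1$, and epoch $l$ has length at most $W(n-(h-l))$. Summing over $l$ gives $m+1\le C(n)$, a contradiction.

(b) For $k=1,\dots,n$, fix a word $u^k$ attaining $W(k)$. We define a method $\delta$ that passes through at most $n$ epochs, and in epoch $k$ displays a copy of $u^k$ one letter at a time. It also keeps a finite set $E$ of ***admitted*** tests, initially empty.

To prepare epoch $k$, take $2^{|E|}W(k)$ numbers larger than any yet displayed. Evaluate the tests in $E$ on all of them, waiting for as much data as is needed. Choose $W(k)$ of these numbers on which each test in $E$ is constant. Rename the letters of $u^k$ injectively into the chosen set, and display the first letter.

Begin by preparing epoch 1. After displaying a letter, wait for a later nonzero datum. Then display the next letter, or prepare the next epoch if the current word is exhausted. After the last letter of epoch $n$, make no further change. During a preparation the output is unchanged and no test is admitted. At every other stage, admit the least test not yet admitted.

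Every preparation ends, because the tests are total. So $\delta$ is $C(n)$-steerable, and on every presentation each test is eventually admitted.

Let $\psi_e$ output $\#$ until $e$ is admitted. Thereafter it outputs the value of $P_e$ at the displayed letter whenever that value has been computed, and otherwise repeats itself. It converges to $P_e(t,f_\delta(t))$. If $e$ is admitted in epoch $k$, then $\psi_e$ makes at most $k$ mind-changes in that epoch, by the choice of $u^k$. It makes at most one in each of the $n-k$ later epochs, since $P_e$ is constant on the letters of each. So $f_\delta$ is $n$-assessable. Apply Lemma 3.2. ■

## 6. Discovery from the Assessment of Programs

An arbitrary program may leave its values undefined for as long as it likes, and then choose them so as to embarrass the assessor. This lowers the cost of discovery, but asymptotically only by a factor of four.

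**Theorem 6.1:**

(a) If $f$ is $n$-assessable for programs, then $f$ is effectively identifiable with $Q(n)+7n+9$ mind-changes.

(b) Some question over $\omega^\omega$ is $n$-assessable for programs, but is not identifiable with fewer than $Q(n)$ mind-changes.

*Proof:* (a) Primitive recursive tests translate effectively into programs. By Theorem 5.1, some total recursive $\gamma$ identifies $f$ with $m=C(n)$ mind-changes. By freezing and delaying $\gamma$, we may assume that it never makes more than $m$ mind-changes, and that any conjecture it makes at stage $s$ is less than $s$.

On a given presentation, ***phase*** $r\ge1$ consists of the stages at which $\gamma$ has made exactly $r$ mind-changes. Let $s_r$ be its first stage and $c_r<s_r$ its conjecture.

*The tests.* A ***plan*** consists of a binary string $\alpha$, a set $X\subseteq\{1,\dots,m\}$ of ***active*** phases, and a map $\beta_r:\{0,\dots,r\}\to\{0,1\}$ for each $r\in X$. It determines the following program on $(t,i)$.

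> If $i<|\alpha|$, output $\alpha(i)$. Otherwise search for the least stage $s>i$ that belongs to an active phase $r$. Output $\beta_r(q)$, where $q$ is the least member of $\{1,\dots,r\}$ with $c_q=i$, and $q=0$ if there is none.

In the second case, say that phase $r$ ***colors*** $i$. If $r$ is active, the value at $c_r$ can be computed from $t|s_r$. If the last phase is active, the program is total on $t$.

*The method.* At a stage $s$ in phase $r$, output $c_r$ if $\psi_e(t|s)=\Phi_e(t,c_r)$ for the program $e$ of every plan with $r\in X$ and $|\alpha|\le s_r$. Otherwise repeat the previous output. In the last phase these finitely many programs are total on $t$, so the method converges to $f(t)$ for each $t\in K$.

Fix $t\in K$, and let $i_1,\dots,i_T$ be the word of conjectures made. Call the phase in which $i_a$ is adopted ***round*** $a$, and let $\ell_a$ be its first stage. Then $i_a<\ell_a$, and the $\ell_a$ increase. From now on, only rounds will be made active.

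Suppose that a plan has $|\alpha|\le\ell_a$ and no active round before $a$. Then its values at the letters of its active rounds have at most $n$ runs. This holds even if its program is partial, because the assessors have been frozen.

*Gains.* For $1\le a\le b\le T+1$, let $G(a,b)$ be the largest $k$ for which there is a plan with empty $\alpha$ and active rounds $a\le a_1<\dots<a_k<b$, such that $i_{a_1},\dots,i_{a_k}$ are all at least $\ell_a$ and receive alternating values. We need four facts.

**(G1)** If $a\le b\le c$, then $G(a,c)\ge G(a,b)+G(b,c)$.

Take the union of the two plans. The letter of an active round is colored no later than that round, and no round before $b$ colors a number at least $\ell_b$. So both sequences of values are preserved. Complement the second plan if necessary to make them alternate at the join.

**(G2)** Let $a\le b$. If a coloring is constant on $[\ell_a,\infty)$ and has $\rho$ runs on $i_a,\dots,i_{b-1}$, then $\rho+G(b,T+1)\le n$.

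Let $\alpha$ be the restriction of the coloring to $[0,\ell_a)$, and activate rounds $a,\dots,b-1$ with the appropriate constant maps. Append a plan witnessing $G(b,T+1)$, as in (G1). In particular, $G(1,T+1)\le n$.

**(G3)** Consider the letters at least $\ell_a$ in rounds $[a,b)$. If two of them differ, then $G(a,b)\ge2$. If they have a subsequence $x,y,x,z$ with $y,z\ne x$, then $G(a,b)\ge4$.

Activate just the indicated rounds. Give the first letter color 1 and every other number color 0.

**(G4)** If $k$ distinct letters, all at least $\ell_a$, each occur both in rounds $[a,b)$ and in rounds $[b,c)$, then $G(a,c)\ge k$.

Activate one occurrence of each in $[b,c)$. All $k$ letters have been conjectured by $\gamma$ before the first active round, so the plan can color them individually.

*Windows.* For $j\ge1$, let $b_j$ be the least $a$ with $G(a,T+1)<2j$. The $b_j$ are nonincreasing, and $b_1\le T$ because $G(T,T+1)=0$. Let $J$ be least with $b_J=1$. Then $J\le\lfloor n/2\rfloor+1$. Put $b_0=T+2$.

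For $0\le j<J$ we have $G(b_j-1,T+1)\ge2j$. Hence, by (G1),
$$G(b_{j+h},\,b_j-1)<2h\quad\text{whenever }h\ge1\text{ and }b_{j+h}<b_j.\tag{3}$$

For $j<J$, let the ***window*** $I_j$ be the possibly empty interval of rounds $[b_{j+1},b_j-1)$. Let $I_J$ be empty. Thus windows are numbered backward in time. Let $L_j$ be the number of steps within $I_j$. Every round outside the windows is one of the $b_j-1$ with $1\le j<J$, so
$$T\le\sum_jL_j+2J.\tag{4}$$

Call a letter of $I_j$ ***young*** if it is at least $\ell_{b_{j+2}}$. Call a step of $I_j$ young if both its letters are, and let $y_j$ count these steps. For nonempty $I_j$, we obtain the following from (3), (G3) and (G4).

(i) At most one distinct letter of $I_j$ is at least $\ell_{b_{j+1}}$.

(ii) The young letters of $I_j$ have no subsequence $x,y,x,z$ with $y,z\ne x$.

(iii) If $j\ge1$, at most five distinct young letters of $I_j$ also occur in $I_{j-1}$.

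For (i) and (ii), take $h=1$ and $h=2$ in (3). For (iii), apply (3) at $j-1$ with $h=3$.

*The bound.* I claim that for $1\le j\le J$,
$$\tfrac12(L_j+L_{j-1}+y_j-y_{j-1})\le n-2(j-1)+7.\tag{5}$$
This is trivial if both windows are empty. Otherwise put $\ell=\ell_{b_{j+1}}$.

Delete from $I_j$ the letters that are not young, and merge equal neighbors. By (ii), the entries that remain are all distinct, except possibly for the last. So the young steps of $I_j$, with at most one exception, are distinct edges of a simple path. Discard the exceptional step, and discard the edges that meet any of the at most six letters mentioned in (i) and (iii). What remains is a forest $F$ with at least $y_j-13$ edges. The endpoints of these edges are less than $\ell$ and do not occur in $I_{j-1}$.

Choose a random coloring by independent fair coin tosses. One toss for each component of $F$ selects one of its two proper colorings. One toss colors each other number below $\ell$. A final toss gives a common color to all numbers at least $\ell$.

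Every step in $F$ is cut. Any other step in the two windows is cut with probability $\frac12$, unless both its letters are at least $\ell$ or both lie in one component of $F$. The first possibility accounts for exactly the $y_{j-1}$ young steps of $I_{j-1}$, and by (i) for no step of $I_j$. The second can apply only to the exceptional step. So some coloring cuts at least
$$\tfrac12(L_j+L_{j-1}-y_{j-1}-1)+\tfrac12(y_j-13)$$
steps. By (G2), applied to rounds $[b_{j+1},b_{j-1}-1)$, it cuts at most $n-2(j-1)$. This proves (5).

Likewise, (i) lets us cut at least half the steps of $I_0$ with a coloring allowed in (G2). So $y_0\le L_0\le2n$. Summing (5), and using $L_J=y_J=0$, we get
$$\sum_jL_j\le Q(n)+7J+\tfrac12(L_0+y_0)\le Q(n)+7J+2n .$$
By (4), $T\le Q(n)+2n+9J\le Q(n)+7n+9$.

(b) We define $\delta$ and the assessors together. The epochs of $\delta$ have the positive lengths $\dots,n-4,n-2,n$, in that order, and all displayed letters will be distinct. The first letter is displayed at stage 1. Each later nonzero datum causes the next to be displayed, until $Q(n)$ letters have appeared. Thus $\delta$ will be $Q(n)$-steerable.

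A value $\Phi_e(t,i)$ is ***known*** at stage $s$ if its computation halts within $s$ steps using only $t|s$. To ***serve*** $e$ is to let $\psi_e$ output the value of $\Phi_e$ at the displayed letter. When $e$ is not served, $\psi_e$ repeats itself.

At the start of an epoch of length $L$, let $E$ be the finite set of programs served so far. Choose a set $B$ of $L2^{|E|}$ numbers larger than any yet displayed, and set $V=B$. Each letter of the epoch is the least member of the current $V$, and is removed from $V$ when displayed. At each stage $s$, after any change of letter, treat each $e<s$ as follows.

1. If $e\notin E$, serve it if its value at the displayed letter is known.
2. If $e\in E$, serve it if its values on all of $B$ are known. The first time this happens in the epoch, replace $V$ by a subset of at least half its size on which $\Phi_e(t,\cdot)$ is constant.

If $k$ letters and $l$ possible halvings remain in the epoch, then $|V|\ge k2^l$. Both operations preserve this inequality, so a new letter is always available when needed.

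If $\Phi_e(t,\cdot)$ is total, then $e$ is served at all sufficiently late stages, so $\psi_e$ converges correctly. Suppose that $e$ is first served in the epoch of length $n-2j$. Then $\psi_e$ makes at most $n-2j$ mind-changes there. In each of the $j$ later epochs it makes at most two: one when it is first served, and one to reach its constant value on $V$. So $f_\delta$ is $n$-assessable for programs. Apply Lemma 3.2. ■

## 7. Some Applications

### 7.1: A Characterization of Effective Discovery with Bounded Mind-Changes

In Kelly's setting, an adequacy relation $A\subseteq\omega^\omega\times\omega$ may allow several hypotheses for the same presentation. Call $f:K\to\omega$ a ***selector*** for $A$ if $A(t,f(t))$ for all $t\in K$. To identify $A$-adequate hypotheses is to identify some selector. Define
$$f^*(t,e)\Leftrightarrow P_e(t,f(t))=1 .$$

Recall the effective difference hierarchy. The class $\Sigma^{mc}_0$ contains only the empty relation. The class $\Sigma^{mc}_{n+1}$ consists of the differences $O\setminus S$ with $O$ recursively enumerable and $S\in\Sigma^{mc}_n$. A relation is in $\Delta_n^{mc,K}$ if it and its complement each agree over $K$ with a $\Sigma_n^{mc}$ relation.

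By [10, Theorem 5.2(c)], the $\Delta_n^{mc,K}$ hypotheses are exactly those effectively decidable over $K$ with $n$ mind-changes starting with $\#$. Treating $e$ as an additional first datum, we see that $f^*\in\Delta_n^{mc,K}$ just in case $f$ is $n$-assessable for primitive recursive tests.

**Theorem 7.1:** For all $A$ and $K$,

> $A$-adequate hypotheses are effectively identifiable over $K$ with some bounded number of mind-changes
>
> $\Leftrightarrow$ there are $n\ge1$ and a selector $f$ for $A$ such that $f^*\in\Delta_n^{mc,K}$.

If $n$ is the least such level and $m\ge1$ is the least sufficient bound on mind-changes, then
$$n\le m\le C(n).$$
For every $n$, both extremes occur with $K=\omega^\omega$.

*Proof:* The equivalence and the inequalities follow from the last paragraph of Section 2 and Theorem 5.1(a).

For $m=C(n)$, let $A$ be the graph of the question in Theorem 5.1(b). Its level is exactly $n$, because $C$ is strictly increasing.

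For $m=n$, use the construction of Theorem 4.1(b) with the word $0101\dots$ of length $n$. Assessing the test "$i=1$" is then the same as identifying the answer. ■

### 7.2: Trial and Error Predicates

The quadratic gap already appears in Putnam's setting, where the input is a single number. Let $S_0,S_1,\dots$ be the standard list of primitive recursive sets. An ***approximation*** to $g:\omega\to\omega$ is a total recursive $h$ with $h(x,0)=\#$ and $\lim_sh(x,s)=g(x)$. Its mind-changes are counted separately for each input.

**Corollary 7.2:** If the predicate "$g(x)\in S_e$" of $(e,x)$ has an approximation with $n$ mind-changes, then $g$ has an approximation with $C(n)$ mind-changes. For each $n$, this bound is optimal.

*Proof:* Put $K=\{x0^\omega:x\in\omega\}$ and $f(x0^\omega)=g(x)$. An index for the primitive recursive set defined by $P_e(x0^\omega,\cdot)$ can be computed from $e$ and $x$. So Theorem 5.1(a) applies.

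For optimality, take $\delta$ from Theorem 5.1(b), and list the partial recursive candidates $h_0,h_1,\dots$ for approximations. Generate $t_x$ by running the demon of Lemma 3.2 against $h_x(x,\cdot)$. That is, after $\sigma_r$ with $r<C(n)$, feed zeros while searching for an $s$ with $h_x(x,s)=\delta(\sigma_r)$, larger than the $s$ found previously. If one is found, feed a 1 and then zeros until $\sigma_{r+1}$ is reached. After $\sigma_{C(n)}$, feed zeros forever.

The $t_x$ are uniformly recursive. Put $g(x)=f_\delta(t_x)$. Running the assessors on $t_x$ approximates "$g(x)\in S_e$" with $n$ mind-changes. If $h_x$ approximates $g$, then each search succeeds, so $h_x(x,\cdot)$ makes at least $C(n)$ mind-changes. ■

### 7.3: Tests That Ignore the Data

Over arbitrary background knowledge, the upper bounds of Sections 5 and 6 depend on letting the tests consult the data.

**Proposition 7.3:** There is a question $f$ that is not identifiable with any bounded number of mind-changes, although "$f(t)\in S$" is effectively decidable with two mind-changes, uniformly in a program deciding $S\subseteq\omega$.

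*Proof:* Choose infinite sets $V_0\supseteq V_1\supseteq\cdots$ such that the $e$th partial recursive function is constant on $V_e$ if it is total and $\{0,1\}$-valued. Choose $0<v_0<v_1<\cdots$ with $v_s\in V_s$. Let $K$ consist of those $t$ with finitely many nonzero entries such that $t(s)\in\{0,v_s\}$ for all $s$. Let $f(t)$ be the last nonzero entry, or 0 if there is none.

Given $e$, wait for more than $e$ data, and then track the value of program $e$ at the answer suggested by the data so far. All nonzero entries that arrive later lie in $V_e$, so two mind-changes suffice. On the other hand, a demon can wait for any successful discovery method to give the current answer and then present a new nonzero entry, any prescribed number of times. ■

## 8. Conclusion

A computer can discover adequate hypotheses with bounded mind-changes exactly when, for some selector, it can uniformly assess all primitive recursive claims relating the answer to the data with bounded mind-changes. Passing from assessment to discovery raises the bound from $n$ to exactly $W(1)+\dots+W(n)$ in the worst case. This quadratic loss disappears when arbitrary sets are supplied as oracles, but persists when arbitrary programs are supplied as tests. For programs, the cost has been determined only to within $7n+9$, and I do not know whether it is exactly $\lfloor(n+1)^2/4\rfloor$.
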